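# STOCHASTIC APPROXIMATION FOR NONEXPANSIVE MAPS WITH INFINITELY MANY COMPONENTS: APPLICATION TO Q-LEARNING ON COUNTABLE STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study totally asynchronous iterations of the form

$$x_i^{k+1}=x_i^k+\gamma_k\big(F_i(x^k,\xi^k)-x_i^k\big),$$

where $i$ ranges over a countable set and each sample map is monotone and nonexpansive in the sup-norm. We prove a maximal inequality for the iterates that involves neither the number of components nor a contraction modulus. It implies that Q-learning converges with probability 1 in every countable-state problem with nonnegative costs, discounted or not, in which the total cost under an optimal stationary policy has finite variance. The costs may be unbounded and the exploration adaptive. The stepsizes must be nonsummable at each component and square summable over the whole run. Costs of both signs are covered under a drift condition that holds in the standard finite stochastic shortest path model. For stepsizes that depend only on visit counts, we find the necessary and sufficient condition for convergence in all such nonnegative cost problems, up to omission of finitely many initial stepsizes. The rule $c/n$ satisfies it exactly when $c<1$.

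**Key words.** stochastic approximation, Q-learning, countable state space, maximal inequality

**AMS subject classifications.** 62L20, 90C40, 60G42

## 1. Introduction.

The main difficulty in the analysis of undiscounted Q-learning is to show that its iterates stay bounded. After the work of Watkins and Dayan (1992), Tsitsiklis (1994) proved convergence for stochastic shortest path (SSP) problems with improper policies, assuming either bounded iterates or nonnegative costs. Abounadi, Bertsekas, and Borkar (2002) removed this assumption for balanced update schedules. They observed that nonexpansive *sample* maps keep two runs with the same noise at a bounded distance, so that it suffices to control one well-chosen run. Yu and Bertsekas (2013) proved boundedness under total asynchronism, and Yu (2014) extended this to games. Other stability and convergence results are due to Borkar and Meyn (2000), Bravo and Cominetti (2024), Blaser and Zhang (2024), and Yu, Wan, and Sutton (2024).

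All these results concern finitely many components, whereas the usual models of queueing and inventory control have infinitely many states and unbounded costs. Q-learning can be run on such models without change, since only the visited entries need to be stored. The analysis does not carry over. There is no time after which the noise has averaged out at every component, and errors made at newly visited states keep flowing back to the old ones.

Work on infinite spaces has mostly taken other routes. These include quantization (Kara, Saldi, and Yüksel (2023)), function approximation (Haque and Maguluri (2024), Wang (2026)), and planning with bounded discounted rewards (Shah, Xie, and Xu (2020)). Ayesta et al. (2025) show that on-line Q-learning can make the controlled process unstable. Our question is different: if every state-control pair is tried infinitely often, does the algorithm find the optimal Q-factors?

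We answer this question for iterations of the form

$$x_i^{k+1}=x_i^k+\gamma_k\big(F_i(\hat x^k,\xi^k)-x_i^k\big)\,1\{i=\phi^k\},\qquad i\in I. \tag{1}$$

Here $I$ is countable, $\phi^k$ is the component chosen at time $k$, and $\hat x^k$ is a possibly outdated copy of $x^k$. To describe the results, consider Q-learning started from zero with nonnegative costs. Suppose that the total cost $Z$ under an optimal stationary policy has finite variance from each initial state-control pair $a$.

Our first main result (Proposition 5.1) gives componentwise convergence with probability 1 (w.p.1) when $\sum_k\gamma_k^2<\infty$ and each pair receives infinite total stepsize. Nothing is assumed about the other policies, and there is no condition on mixing or on update frequencies. Moreover, if $\sum_k\gamma_k^2\le\Gamma$, then

$$E\left[\sup_k\sup_a\frac{\big((Q^k(a)-Q^*(a))^+\big)^2}{\operatorname{Var}_a Z}\right]\le e^{4\Gamma}-1, \tag{2}$$

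where $0/0=0$. The right-hand side does not depend on the problem. The version of the convergence result for signed costs contains the finite-state SSP theorems above.

Our second main result (Proposition 5.2) concerns *local clocks*, where the $n$th update of every component uses the same stepsize $\gamma(n)$. With infinitely many components, such stepsizes are never square summable over the run. Put

$$\Pi_n=\prod_{l=1}^n(1-\gamma(l)),\qquad b_n=\frac{\gamma(n)}{\Pi_n},\qquad \kappa(\gamma)=\sup_{t>0}\ t\sum_{n:\,b_n>t}\gamma(n). \tag{3}$$

A nonincreasing Robbins–Monro sequence has a tail that gives convergence in all the problems just described if and only if $\kappa(\gamma)<\infty$. This separates the two examples of Abounadi, Bertsekas, and Borkar (2002): $1/(n\log n)$ satisfies the condition, and $1/n$ does not. To our knowledge, both results and the inequality (2) are new.

The analysis has three steps:

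1. We compare the iterates with a one-parameter family of vectors and control the record value of the parameter. Because the sample maps are monotone, the noise matters only on this family.
2. For local clocks, we dominate all update schedules at once by the solution of a random Bellman equation, whose size we estimate one component at a time.
3. We show that the upper and lower limits of the iterates satisfy Bellman inequalities.

The Lyapunov function in step 1 is a many-component relative of the function behind the pathwise proof of Doob's inequality (Acciaio et al. (2013)). For signed costs we combine it with the two-run comparison of Abounadi, Bertsekas, and Borkar (2002, Lemma 2.1). Step 2 uses an energy estimate in the style of Garsia (1973), the stopping argument of Hoffmann-Jørgensen (1974), and a decoupling device similar to that of Agarwal, Kakade, and Yang (2020). The form of $\kappa$ recalls the counting condition of Jamison, Orey, and Pruitt (1965). Step 3 follows the monotonicity approach of Tsitsiklis (1994).

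## 2. Boundedness lemmas.

Vectors in $\Re^I$ need not be bounded and are compared componentwise. The vector of ones is $\mathbf 1$. Each $i\in I$ has a sampling law $P_i$ and a measurable real function $F_i(x,\xi)$. We write $E_i$ and $\operatorname{Var}_i$ for moments with respect to a fresh sample of law $P_i$, with all other quantities held fixed.

In (1), $x^0$ is deterministic and $\hat x_j^k=x_j^{\tau_j^k}$ with $0\le\tau_j^k\le k$. There is a filtration $\{\mathcal F^k\}$ for which $\phi^k$, $\gamma_k\in[0,1]$, and $\tau_j^k$ are $\mathcal F^k$-measurable. The sample $\xi^k$ is $\mathcal F^{k+1}$-measurable and has conditional law $P_{\phi^k}$ given $\mathcal F^k$. The following assumption is in force throughout.

**ASSUMPTION 2.1.** *If $x\le y+r\mathbf 1$ with $r\ge0$, then $F_i(x,\xi)\le F_i(y,\xi)+r$ for all $i$ and $\xi$.*

**DEFINITION 2.1.** *A pair of vectors $(B,w)$ with $w\ge0$ is an upper barrier if for each $i$ there are square-integrable functions $\rho_i(\xi)$ and $\omega_i(\xi)\ge0$ such that*

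$$F_i(B+rw,\xi)\le B_i+\rho_i(\xi)+r\omega_i(\xi)\qquad\forall\ r\ge0,\ \xi, \tag{4}$$

$$-w_i\le E_i\rho_i\le0,\qquad \operatorname{Var}_i\rho_i+E_i\omega_i^2\le w_i^2-2w_iE_i\rho_i. \tag{5}$$

*The barrier is centered if $E_i\rho_i=0$ for all $i$. A pair $(L,w)$ is a lower barrier if $(-L,w)$ is an upper barrier for the maps $-F_i(-x,\xi)$.*

Condition (5) asks that the variance at each component be offset by a drift at that component. The drift need not be bounded away from zero.

**LEMMA 2.1.** *Let $m_i\in[1/2,1]$ for $i\in I$. Let $\{y^k\}$ be an adapted sequence with $y^0\le0$, in which only component $\phi^k$ changes at time $k$. Put $R_k=\sup_{l\le k,\,j\in I}(y_j^l)^+$. Suppose that, for $i=\phi^k$,*

$$y_i^{k+1}\le(1-\gamma_k)y_i^k+\gamma_k(m_iR_k+\zeta_k),$$

*where*

$$E[\zeta_k\mid\mathcal F^k]=0,\qquad E[\zeta_k^2\mid\mathcal F^k]\le Km_i(1-m_i)(1+R_k^2).$$

*If $\sum_k\gamma_k^2\le\Gamma$ w.p.1 for a constant $\Gamma$, then $E\sup_kR_k^2\le e^{K\Gamma}-1$.*

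*Proof.* Let $A_j=1/(m_j(1-m_j))$ if $m_j<1$, and let $A_j=0$ otherwise. Define

$$\Phi(y,R)=R^2+\sum_jA_j\big((y_j-m_jR)^+\big)^2,\qquad\Phi_k=\Phi(y^k,R_k).$$

Only components that have been updated contribute to $\Phi_k$, and $\Phi_0=0$.

We claim that $\Phi_{k+1}\le\Phi(y^{k+1},R_k)$. This needs proof only when $R_{k+1}>R_k$. In that case $R_{k+1}$ equals $y:=y_i^{k+1}$, and $m_i<1$, because $m_i=1$ forces $\zeta_k=0$. Raising $R_k$ to $y$ does not increase the terms with $j\ne i$. The rest of $\Phi$ decreases by

$$R_k^2+A_i(y-m_iR_k)^2-y^2-A_i(y-m_iy)^2=\frac{(y-R_k)^2}{1-m_i}\ge0.$$

This proves the claim. Next,

$$(y_i^{k+1}-m_iR_k)^+\le\big|(1-\gamma_k)(y_i^k-m_iR_k)^++\gamma_k\zeta_k\big|.$$

Squaring and taking conditional expectations gives

$$E[\Phi_{k+1}\mid\mathcal F^k]\le\Phi_k+K\gamma_k^2(1+R_k^2).$$

Since $R_k^2\le\Phi_k$, the sequence $(1+\Phi_k)\exp(-K\sum_{l<k}\gamma_l^2)$ is a supermartingale. Hence $E[1+R_k^2]\le e^{K\Gamma}$, and monotone convergence completes the proof. □

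**PROPOSITION 2.1.** *Let $(B,w)$ be a centered upper barrier, let $x^0\le B$, and let $\sum_k\gamma_k^2<\infty$ w.p.1. There is a finite random variable $R\ge0$ such that, w.p.1,*

$$x^k\le B+Rw\qquad\forall\ k.$$

*If $\sum_k\gamma_k^2\le\Gamma$ w.p.1, then $ER^2\le e^{4\Gamma}-1$.*

*Proof.* We begin with a computation valid for any upper barrier. For $w_i>0$ put

$$y_i^k=\frac{x_i^k-B_i}{w_i},\quad s_i=-\frac{E_i\rho_i}{w_i},\quad\bar m_i=\frac{E_i\omega_i}{w_i},\quad q_i=\frac{\operatorname{Var}_i\rho_i+\operatorname{Var}_i\omega_i}{w_i^2}.$$

By (5),

$$0\le s_i\le1,\qquad q_i\le1+2s_i-\bar m_i^2\le2(1+s_i-\bar m_i). \tag{6}$$

If $w_i=0$, then $\rho_i=\omega_i=0$ almost surely, and induction using (4) shows that $x_i^k$ never exceeds $B_i$. For such a component we take $y_i^k=0$, $m_i=1$, and zero noise in Lemma 2.1.

We have $\hat x^k\le B+R_kw$. Monotonicity and (4) therefore give, for $i=\phi^k$,

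$$y_i^{k+1}\le(1-\gamma_k)y_i^k+\gamma_k(\bar m_iR_k-s_i+\zeta_k), \tag{7}$$

where $\zeta_k$ is $(\rho_i(\xi^k)+R_k\omega_i(\xi^k))/w_i$ minus its conditional mean. By the Cauchy–Schwarz inequality, its conditional variance is at most $q_i(1+R_k^2)$.

For a centered barrier, $s_i=0$. Take $m_i=\max\{\bar m_i,1/2\}$. Then $q_i\le1-\bar m_i^2\le4m_i(1-m_i)$, and Lemma 2.1 gives the moment bound for $R=\sup_kR_k$. To get finiteness in general, apply that bound with stepsizes $\gamma_k1\{\sum_{l\le k}\gamma_l^2\le\Gamma\}$ and let $\Gamma\to\infty$. □

**PROPOSITION 2.2.** *Let $(B,w)$ be any upper barrier, let $\sup_i(x_i^0-B_i)<\infty$, and let $\sum_k\gamma_k^2<\infty$ w.p.1. Then w.p.1 there is a finite $C$ such that $x^k\le B+w+C\mathbf 1$ for all $k$.*

*Proof.* By (6), $q_i\le3$. Thus $m_i=1-q_i/6$ lies in $[1/2,1]$ and satisfies $q_i\le12m_i(1-m_i)$. Also, for $0\le R\le1$,

$$\bar m_iR-s_i\le(\bar m_i-s_i)R\le m_iR.$$

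Fix $n$ and $\epsilon>0$. Let $\tilde x^k$ be the run that equals $B$ for $k\le n$ and thereafter uses the same components, delays, stepsizes, and samples as $x^k$. Define $R_k$ from this run. Replace its stepsizes by zero once $R_k>1$ or $\sum_{l=n}^k\gamma_l^2>\epsilon$. By (7), Lemma 2.1 applies to the stopped run with $K=12$. Markov's inequality then shows that the unstopped run satisfies

$$P(\tilde x^k\le B+w\ \ \forall k)\ge1-(e^{12\epsilon}-1)-P\Big(\sum_{k\ge n}\gamma_k^2>\epsilon\Big).$$

The number $C=\sup_{l\le n,\,i\in I}(x_i^l-B_i)^+$ is finite, since only finitely many components have changed by time $n$. Assumption 2.1 gives $x^k\le\tilde x^k+C\mathbf 1$ for all $k$, by induction. Let $n\to\infty$ and then $\epsilon\to0$. □

## 3. Analysis of the iteration with local clocks.

Let $\nu(k,i)$ be the number of $l\le k$ with $\phi^l=i$. In this section $\gamma_k=\gamma(\nu(k,\phi^k))$ for a deterministic sequence $\gamma(n)\in(0,1)$. In the notation (3),

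$$\frac1{\Pi_n}=1+\sum_{l\le n}b_l. \tag{8}$$

A component that starts at zero and is updated toward the values $Y_1,\dots,Y_n$ ends at $\Pi_n\sum_{l\le n}b_lY_l$. The weight $\Pi_n$ left on the initial value is what will offset the noise.

**ASSUMPTION 3.1.** *We have $\sup_nb_n\le\delta$ and $\kappa(\gamma)\le\delta$, where $\delta=2^{-16}$.*

We have not tried to optimize $\delta$. By a *tail* of $\gamma$ we mean a sequence $\gamma(\cdot+n_0)$ with $n_0\ge0$.

**LEMMA 3.1.** *Let $\gamma(n)$ be nonincreasing, with $\sum_n\gamma(n)=\infty$. Then*

$$\sup_n\log b_n\le\frac1{1-\gamma(1)}\sum_{l:\,b_l>1}\gamma(l). \tag{9}$$

*If $\kappa(\gamma)<\infty$, all sufficiently late tails satisfy Assumption 3.1. If $\kappa(\gamma)=\infty$, then $\kappa$ is infinite for every tail.*

*Proof.* Suppose $b_n>1$, and let $m$ be the first index with $\Pi_m<\gamma(n)$. Then $b_l>1$ for $m\le l\le n$, and

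$$b_n\le\frac{\Pi_{m-1}}{\Pi_n}\le\exp\Big(\sum_{l=m}^n\frac{\gamma(l)}{1-\gamma(1)}\Big).$$

This proves (9). Passing to a tail replaces $b_n$ by $\Pi_{n_0}b_{n+n_0}$. The other assertions follow because $0<\Pi_{n_0}\to0$ and finitely many terms contribute a bounded amount to $\kappa$. □

### 3.1. An estimate for one component.

**LEMMA 3.2.** *Let Assumption 3.1 hold, let $\xi_1,\dots,\xi_N$ be i.i.d., and let $z_0\ge0$. Let $\zeta(\xi)$ have mean zero and variance $\sigma^2$. For $z\ge z_0$, let $d^z(\xi)\in[0,z-z_0]$, and suppose that $\theta(z)=Ed^z$ is concave and strictly increasing. Let $z^*\ge z_0$ be a random variable such that, whenever $z_0<z<z^*$,*

$$\max_{n\le N}\sum_{l\le n}b_l\big(\zeta(\xi_l)-d^z(\xi_l)\big)\ge z.$$

*Then $E[z^*\theta(z^*)]\le\sigma^2/32$.*

*Proof.* Fix $z>z_0$, write $\theta=\theta(z)\in(0,z]$, and put

$$D_n=z+\sum_{l\le n}b_ld^z(\xi_l),\qquad M_n=\sum_{l\le n}\frac{b_l\zeta(\xi_l)}{D_{l-1}}.$$

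Let $\{\mathcal G_n\}$ be the filtration of the samples. The increment $D_l-D_{l-1}$ has conditional mean $b_l\theta$, and $D_{l-1}\le D_l\le2D_{l-1}$. Hence, for $p>1$ and any stopping time $m$,

$$E\Big[\sum_{l>m}b_lD_{l-1}^{-p}\,\Big|\,\mathcal G_m\Big]\le\frac{2^p}{\theta}\int_z^\infty u^{-p}du=\frac{2^p}{(p-1)\theta z^{p-1}}. \tag{10}$$

Summation by parts gives $|\sum_{l\le n}b_l\zeta(\xi_l)|\le2D_n\max_l|M_l|$. Thus $z^*>z$ implies $\max_l|M_l|\ge1/2$.

By Kolmogorov's inequality and (10) with $p=2$, the conditional probability that $M$ moves by at least $1/6$ after a given stopping time is at most $144\delta\sigma^2/(z\theta)$. If no increment of $M$ exceeds $1/6$ in absolute value, reaching $1/2$ requires two successive moves of this kind. Therefore

$$P(z^*>z)\le\min\Big\{1,\frac{144\delta\sigma^2}{z\theta}\Big\}^2+\sum_lP\big(D_{l-1}<6b_l|\zeta(\xi_l)|\big). \tag{11}$$

We integrate (11) against $d(z\theta(z))$ over $z>z_0$. The left-hand side gives $E[z^*\theta(z^*)]$. The first term on the right gives at most $288\delta\sigma^2$.

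For the second term we show that, for every constant $c>0$,

$$\int\sum_lP(D_{l-1}<b_lc)\,d(z\theta(z))\le44\delta c^2. \tag{12}$$

Concavity and $\theta(z_0)=0$ give $d(z\theta)\le2\theta\,dz+z_0\,d\theta$. We treat these two measures separately, noting that the event $D_{l-1}<b_lc$ requires $z<b_lc$.

By Markov's inequality and (10) with $p=3/2$,

$$\theta\sum_lP(D_{l-1}<b_lc)\le\theta\,E\sum_l(b_lc/D_{l-1})^{3/2}\le6\delta^{1/2}c^{3/2}z^{-1/2}.$$

Only $z<\delta c$ contributes, so the integral against $2\theta\,dz$ is at most $24\delta c^2$.

For the other measure we may assume $z_0>0$. Only indices with $b_l>z_0/c$ contribute. Fix such an $l$ and put $\Lambda=1/\Pi_{l-1}$, so that $b_l\le2\gamma(l)\Lambda$. By (8), $ED_{l-1}\ge\theta\Lambda$. The second moments of the independent nonnegative summands of $D_{l-1}-z$ add up to at most $z\theta\Lambda$. If $\theta\ge4\gamma(l)c$, then $b_lc\le\theta\Lambda/2$. For $z<b_lc$, fact (A.2) of the appendix then yields

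$$P(D_{l-1}<b_lc)\le\exp\Big(-\frac{\theta\Lambda}{8z}\Big)\le\exp\Big(-\frac{\theta}{16\gamma(l)c}\Big).$$

It follows that $\int P(D_{l-1}<b_lc)\,d\theta\le20\gamma(l)c$. The integral against $z_0\,d\theta$ is thus at most

$$20cz_0\sum_{l:\,b_l>z_0/c}\gamma(l)\le20\kappa(\gamma)c^2\le20\delta c^2.$$

This proves (12). Since $\zeta(\xi_l)$ is independent of $D_{l-1}$ and has the same law for all $l$, we may average (12) over $c=6|\zeta|$. Altogether,

$$E[z^*\theta(z^*)]\le(288+44\cdot36)\delta\sigma^2\le\sigma^2/32.\qquad\square$$

### 3.2. An estimate for all schedules.

We now consider a linear recursion. A sample at $i$ is a pair $\xi=(\rho,j)$, where $\rho$ has mean zero and variance $\sigma_i^2$, and $j\in I\cup\{0\}$. Here $0$ is an extra absorbing index at which all vectors, including $\sigma$, vanish. Let $\{i_t\}$ be the Markov chain with these transitions. Fix $\beta\in(0,1]$ and assume that

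$$v_i=E\Big[\sum_{t\ge0}\beta^{2t}\sigma_{i_t}^2\,\Big|\,i_0=i\Big]<\infty\qquad\forall\ i. \tag{13}$$

**PROPOSITION 3.1.** *Let Assumption 3.1 hold, and let each component be updated infinitely often w.p.1. Suppose that $x^0\le0$ and that (1) holds with $\le$ in place of equality for $F_i(x,\xi)=\rho+\beta x_j$. Then*

$$E\sup_k\big((x_i^k)^+\big)^2\le v_i\qquad\forall\ i.$$

*Proof.* Let $(\rho_{i,l},j_{i,l})$ be the sample used in the $l$th update of $i$. By (A.1), these samples are independent, with laws $P_i$. Fix $\alpha\in(0,\beta)$, a finite set $J\subset I$, and an integer $N$. Define a random map on bounded vectors by

$$(\mathcal Mf)_i=\max\Big\{\alpha E_if_j,\ \max_{n\le N}\Pi_n\sum_{l\le n}b_l(\rho_{i,l}+\alpha f_{j_{i,l}})\Big\}, \tag{14}$$

where the second entry is omitted for $i\notin J$. This map is a monotone convex contraction. Its fixed point $f$ satisfies

$$0\le f\le H\mathbf 1,\qquad H=\Pi_N^{-1}\max_{i\in J,\,l\le N}|\rho_{i,l}|,$$

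because $\mathcal M$ preserves this interval. Note that $EH^2<\infty$.

Put $\theta_i=f_i-\alpha E_if_j\ge0$ and $V_i=\operatorname{Var}_i(\alpha f_j)$. Then

$$f_i^2+V_i\le\alpha^2E_if_j^2+2f_i\theta_i.$$

Fix $o\in I$ and let $G_i=\sum_t\alpha^{2t}P(i_t=i\mid i_0=o)$. Iterating the last inequality gives

$$f_o^2+\sum_iG_iV_i\le2\sum_iG_if_i\theta_i. \tag{15}$$

We next estimate $E[f_i\theta_i]$ for $i\in J$; outside $J$ it is zero. For $z\ge0$, let $f^z$ be the fixed point of the map obtained from $\mathcal M$ by replacing its $i$th component with the constant $z$. This family does not depend on the samples at $i$, and $f=f^{z^*}$ for $z^*=f_i$. Each component of $f^z$ is nonnegative, nondecreasing, convex, and 1-Lipschitz in $z$, as one sees by iterating from zero.

The function $\theta(z)=z-\alpha E_if_j^z$ is therefore concave, has slope at least $1-\alpha$, and satisfies $\theta(0)\le0$. Let $z_0$ be its zero, and put

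$$\zeta=\rho+\alpha f_j^{z_0}-z_0,\qquad d^z=z-z_0-\alpha(f_j^z-f_j^{z_0}).$$

Then $E_i\zeta=0$ and $E_id^z=\theta(z)$. Also $d^z\in[0,z-z_0]$, and $d^z$ is nondecreasing in $z$.

Since $\theta(z^*)=\theta_i\ge0$, we have $z^*\ge z_0$. If $z^*>z_0$, the maximum in (14) is attained by the second entry, at some $n$. By (8), this says that

$$\sum_{l\le n}b_l(\zeta-d^{z^*})(\rho_{i,l},j_{i,l})=z^*.$$

Since $d^z$ is monotone in $z$, Lemma 3.2 applies conditionally on the samples at the other components. Furthermore, $\zeta=\rho+\alpha f_j+d^{z^*}-z^*$ as functions of a fresh sample, and $\operatorname{Var}_id^{z^*}\le f_i\theta_i$. Hence

$$E[f_i\theta_i]\le\tfrac1{32}E\operatorname{Var}_i\zeta\le\tfrac3{32}\big(\sigma_i^2+EV_i+E[f_i\theta_i]\big).$$

Let $\mathcal E=\sum_iG_iE[f_i\theta_i]$, which is finite. Summing and using (15) gives $\mathcal E\le\frac3{32}(v_o+3\mathcal E)$. Therefore $Ef_o^2\le2\mathcal E\le v_o$.

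Finally, let $\alpha\uparrow\beta$, $J\uparrow I$, and $N\uparrow\infty$. The vectors $f$ increase to a vector $\bar f\ge0$ with $E\bar f_o^2\le v_o$ for all $o$, and

$$\bar f_i\ge\Pi_n\sum_{l\le n}b_l(\rho_{i,l}+\beta\bar f_{j_{i,l}})\qquad\forall\ i,n.$$

If all earlier iterates are at most $\bar f$, the value of component $i$ after its $n$th update is at most the right-hand side. By induction, $x^k\le\bar f$ for all $k$. □

## 4. Convergence theorems for stochastic approximation.

We return to (1) and write $T_i(x)=E_iF_i(x,\xi)$. From now on, each $F_i(\cdot,\xi)$ is assumed continuous with respect to componentwise convergence.

**ASSUMPTION 4.1.** *W.p.1, for every $i$,*

$$\sum_{k:\,\phi^k=i}\gamma_k=\infty,\qquad\sum_{k:\,\phi^k=i}\gamma_k^2<\infty,\qquad\lim_{k\to\infty}\tau_i^k=\infty.$$

**LEMMA 4.1.** *Let Assumption 4.1 hold. Suppose that w.p.1 there are vectors $x^-,x^+$, depending on the sample path, such that $x^-\le x^k\le x^+$ for all $k$ and $F_i(x^\pm,\cdot)\in L^2(P_i)$ for all $i$. Then $\overline x=\limsup_kx^k$ and $\underline x=\liminf_kx^k$ satisfy, w.p.1,*

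$$\overline x\le T(\overline x),\qquad\underline x\ge T(\underline x).$$

*Proof.* Fix $i$ and let $\eta_k=(F_i(\hat x^k,\xi^k)-T_i(\hat x^k))1\{\phi^k=i\}$. These variables have conditional mean zero, and their conditional variances are bounded along almost every path. Thus $\sum_k\gamma_k\eta_k$ is a locally square-integrable martingale with finite total conditional variance, and it converges w.p.1.

Put $r_k=\sum_{l\ge k}\gamma_l\eta_l$ and $u_k=x_i^k+r_k$. The sequence $u_k$ changes only at updates of $i$, where

$$u_{k+1}=(1-\gamma_k)u_k+\gamma_k\big(T_i(\hat x^k)+r_k\big).$$

Since $r_k\to0$ and these stepsizes have infinite sum,

$$\overline x_i\le\limsup_kT_i(\hat x^k)\le\lim_nT_i\Big(\sup_{k\ge n}\hat x^k\Big)\le T_i(\overline x).$$

The last step uses dominated convergence and $\tau_j^k\to\infty$. The other inequality is symmetric. □

**PROPOSITION 4.1.** *Let Assumption 4.1 hold, with $\sum_k\gamma_k^2<\infty$ w.p.1. Let $(B,w)$ be an upper barrier and $(L,w')$ a lower barrier, with $x^0-B$ and $L-x^0$ bounded above. Suppose that $T$ has at most one fixed point in*

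$$\{x:\ L-w'-C\mathbf 1\le x\le B+w+C\mathbf 1\ \text{for some }C\}.$$

*Then it has exactly one, and $x^k$ converges to it componentwise w.p.1.*

*Proof.* Proposition 2.2, applied to $x^k$ and to $-x^k$, gives bounds $x^+=B+w+C\mathbf 1$ and $x^-=L-w'-C\mathbf 1$ with $C\ge0$. By (4) and its lower counterpart, Lemma 4.1 applies. By (6), $E_i\rho_i+E_i\omega_i\le w_i$, so $T(x^+)\le x^+$. Hence $T^n(\overline x)$ increases to a fixed point between $\overline x$ and $x^+$. Likewise, $T^n(\underline x)$ decreases to a fixed point between $x^-$ and $\underline x$. These fixed points coincide. □

*Remark* 4.1. Both barriers exist if $I$ is finite, each $F_i(0,\cdot)$ is square integrable, and $T$ has a unique fixed point $x^*$. We use a standard device for monotone maps; see Gaubert and Gunawardena (2004). For $u=x^*+\mathbf 1$, the sequence $T^n(u)$ decreases to $x^*$, so $T^n(u)\le u-\frac12\mathbf 1$ for some $n$. Put $\epsilon=1/(2n)$ and $T_\epsilon=T+\epsilon\mathbf 1$. Then $T_\epsilon^n(u)\le u$, and $B=\min_{0\le l<n}T_\epsilon^l(u)$ satisfies $T(B)\le B-\epsilon\mathbf 1$. Take $\rho_i=F_i(B,\xi)-B_i$, and let $\omega_i=w_i$ be one large constant. The lower barrier is obtained symmetrically.

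## 5. Analysis of Q-learning algorithms.

Consider a countable set of states, together with an absorbing cost-free termination state $0$, which need not be reachable. Each state $i$ has a finite nonempty control set $U(i)$. A pair $a=(i,u)$ produces a random cost and successor $\xi=(g,j)$ with law $P_a$. The discount factor is $\beta\in(0,1]$.

For a policy $\pi$ and an initial pair $a$, let $a_t=(i_t,u_t)$ and $g_t$ be the successive pairs and costs. Define

$$Z_N=\sum_{t<N}\beta^tg_t,\qquad Q^\pi(a)=\limsup_NE_a^\pi Z_N,\qquad Q^*(a)=\inf_\pi Q^\pi(a).$$

Q-learning is iteration (1) on the nonterminal pairs, with $Q^0=0$, $Q(0,\cdot)=0$, and

$$F_a(Q,\xi)=g+\beta\min_{u'\in U(j)}Q(j,u').$$

These maps are continuous and satisfy Assumption 2.1. The formulation covers both a simulator and on-line learning under any nonanticipating exploration rule.

**ASSUMPTION 5.1.** *There is a stationary policy $\mu$ with $Q^\mu=Q^*$ such that, from every initial pair, $Z_N$ converges w.p.1 to a limit $Z$ and $E_a^\mu\sup_NZ_N^2<\infty$.*

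For nonnegative costs an optimal stationary policy always exists (Strauch (1966)), and the assumption says only that $E_a^\mu Z^2<\infty$ for one of them. For example, it holds in a queueing network with bounded jumps and polynomial costs if the time to empty the network under $\mu$ has moments of all orders. Other policies may be unstable.

**ASSUMPTION 5.2.** *Either the costs are nonnegative, or there are functions $h$ and $w\ge0$ on the states, vanishing at $0$, with $h\ge-w$ and $\sup h<\infty$, such that the following hold.*

1. *For every $a=(i,u)$,*

$$E_a\Big[\big((w(i)+h(i)-g-\beta h(j))^+\big)^2\Big]\le w(i)^2,\qquad\beta^2E_aw(j)^2\le w(i)^2.$$

2. *If $\pi$ is stationary and $Q^\pi(a)<\infty$, then*

$$E_a^\pi\big[\beta^N(1+w(i_N))1\{i_N\ne0\}\big]\to0.$$

Part 1 gives $E_ag^-\le w(i)+\sup h$, so the expectations defining $Q^\pi$ exist. Given part 1, the Cauchy–Schwarz inequality shows that part 2 holds whenever stationary policies of finite cost terminate w.p.1.

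*Remark* 5.1. Both assumptions hold in a finite SSP problem that has square-integrable costs and satisfies the conditions of Bertsekas and Tsitsiklis (1991). These conditions are that a proper policy exists and that every improper policy has infinite cost from some state. They imply that $T$ has a unique fixed point and that some proper policy is optimal. Remark 4.1 supplies $L$ with $T(L)\ge L+\epsilon\mathbf 1$. Take $h(i)=\min_uL(i,u)$, and let $w$ be a large constant off the termination state. The inequality $E_a[g+h(j)]\ge h(i)+\epsilon$ gives part 1. It also shows that finite cost implies a finite expected termination time.

Assumption 5.2 also holds in a countable discounted problem if $E_a(g^-)^2\le\psi(i)^2$ and $\beta^2E_a\psi(j)^2\le\lambda^2\psi(i)^2$ for some $\psi\ge0$ with $\psi(0)=0$ and some $\lambda\in(0,1)$. Take $w=-h=\psi/(1-\lambda)$.

The next lemma builds the upper barrier. Write $a'=(j,\mu(j))$ and define

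$$B(a)=E_a^\mu\sup_{N\ge0}Z_N,\qquad\rho=g+\beta B(a')-E_a[g+\beta B(a')].$$

Let $v$ be given by (13) for the chain of pairs under $\mu$, with $\sigma_a^2=E_a\rho^2$. For nonnegative costs, $B=Q^*$ and $v(a)=\operatorname{Var}_aZ$; compare Sobel (1982).

**LEMMA 5.1.** *Under Assumption 5.1, $v$ is finite, $B\ge0$, and $(B,\sqrt v)$ is a centered upper barrier. Moreover,*

$$E_a^\mu[\beta^tB(a_t)]\to0,\qquad E_a^\mu[\beta^{2t}v(a_t)]\to0. \tag{16}$$

*Proof.* Let $\mathcal H_t$ be the history up to $a_t$, and let $S_t=\sup_{N\ge t}Z_N$. Then

$$Z_t+\beta^tB(a_t)=E_a^\mu[S_t\mid\mathcal H_t].$$

Since $S_t$ is nonincreasing, this is a supermartingale, and it is bounded in $L^2$. Its compensator has increments $E_a^\mu[S_t-S_{t+1}\mid\mathcal H_t]$ and is bounded in $L^2$ by (A.3). Its martingale part, whose increments are $\beta^t\rho_t$, is therefore bounded in $L^2$. This gives $v(a)<\infty$.

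The second expression in (16) is a tail of the series for $v(a)$. The first equals $E_a^\mu[S_t-Z_t]$, which tends to zero by dominated convergence.

Finally, $B(a)\ge E_a[g+\beta B(a')]$. Hence, for every vector $e$,

$$F_a(B+e,\xi)\le B(a)+\rho+\beta e(a'). \tag{17}$$

Take $\omega=\beta\sqrt{v(a')}$. Then (4) follows from (17), and (5) follows from $v(a)=\sigma_a^2+\beta^2E_av(a')$. □

### 5.1. Square-summable stepsizes.

**PROPOSITION 5.1.** *Let Assumptions 4.1, 5.1, and 5.2 hold, and let $\sum_k\gamma_k^2<\infty$ w.p.1. Then $Q^k(a)\to Q^*(a)$ for every $a$, w.p.1. If the costs are nonnegative and $\sum_k\gamma_k^2\le\Gamma$ w.p.1, then (2) holds.*

*Proof.* Put $e^*=\sup_k(Q^k-B)^+$. Proposition 2.1 and Lemma 5.1 give (2), and also $e^*\le R\sqrt v$ with $R$ finite. Consequently, w.p.1, for every $a$,

$$E_a[e^*(a')^2]<\infty,\qquad\liminf_tE_a^\mu[\beta^te^*(a_t)]=0, \tag{18}$$

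where $e^*$ is held fixed in the expectations.

For nonnegative costs, $Q^k\ge0$. In the other case of Assumption 5.2, put

$$\rho'=\max\{h(i)-g-\beta h(j),-w(i)\},\qquad\omega'=\beta w(j).$$

Part 1 gives $E_a(\rho')^2\le-2w(i)E_a\rho'$ and $E_a(\omega')^2\le w(i)^2$. Thus $(h,w)$, viewed as functions of pairs, is a lower barrier. By Proposition 2.2, w.p.1 there is a finite $C\ge0$ with

$$Q^k(i,u)\ge h(i)-w(i)-C\ge-2w(i)-C\qquad\forall\ k,i,u. \tag{19}$$

The lower bounds, together with (17) and (18), verify the hypothesis of Lemma 4.1. Let $\overline Q$ and $\underline Q$ be the upper and lower limits of $Q^k$.

We have $\overline Q(a)\le E_a[g+\beta\overline Q(a')]$. Iteration gives

$$\overline Q(a)\le E_a^\mu Z_t+E_a^\mu\big[\beta^t(B+e^*)(a_t)\big].$$

By (16) and (18), $\overline Q(a)\le E_a^\mu Z=Q^*(a)$.

Now let $\pi$ be a stationary policy that minimizes $\underline Q(i,\cdot)$ at every state. Iterating $\underline Q\ge T(\underline Q)$ gives

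$$\underline Q(a)\ge E_a^\pi Z_N+E_a^\pi\big[\beta^N\underline Q(a_N)\big].$$

For nonnegative costs the last term is nonnegative. In the other case, (19) bounds it below by $-2w(i_0)-C$, so $Q^\pi(a)<\infty$. Part 2 of Assumption 5.2 and (19) then show that its lower limit is nonnegative. In both cases, $\underline Q\ge Q^\pi\ge Q^*$. □

*Remark* 5.2. The stepsize conditions can be met without any knowledge of the problem. Number the pairs in order of first appearance, and use $1/(n+m^2)$ for the $n$th update of the $m$th pair. Then $\sum_k\gamma_k^2\le\sum_mm^{-2}$, and it suffices that every pair be updated infinitely often. If every pair has a positive lower frequency of updates, $\gamma_k=1/(k+1)$ also works.

### 5.2. Local clocks.

Call $\gamma(\cdot)$ *universal* if Q-learning with these local clocks converges componentwise to $Q^*$, w.p.1, in every problem with nonnegative costs that satisfies Assumption 5.1. This is required for all schedules and delays such that, w.p.1, every pair is updated infinitely often and $\tau_a^k\to\infty$.

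**PROPOSITION 5.2.** *Let $\gamma(n)\in(0,1)$ be nonincreasing, with $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$.*

1. *If $\kappa(\gamma)<\infty$, all sufficiently late tails of $\gamma$ are universal.*
2. *If $\kappa(\gamma)=\infty$, no tail is universal. For each tail there are a problem and a schedule without delays for which $\limsup_kQ^k(o)=\infty$ w.p.1 at some pair $o$. The problem is undiscounted, has nonnegative costs and one control per state, terminates w.p.1, and satisfies $E_aZ^2\le1$ for all $a$.*

*Proof of part* 1. By Lemma 3.1 we may suppose that Assumption 3.1 holds. By (17), Proposition 3.1 applies to $Q^k-B$ and gives $E[e^*(a)^2]\le v(a)$. Then (18) follows from Fubini's theorem, (16), and Fatou's lemma. For nonnegative costs, the rest of the proof of Proposition 5.1 uses only (18) and Assumption 4.1.

*Proof of part* 2. By Lemma 3.1 it suffices to treat $\gamma$ itself. The supremum in (3) remains infinite when restricted to $t\le1$. This is clear if $\sum_{b_n>1}\gamma(n)=\infty$. Otherwise $b_n$ is bounded by (9), so the supremum over $t\ge1$ is finite.

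Given an integer $d\ge1$, we can therefore choose $t\le1$ and a finite set $H\subset\{n:b_n>t\}$ such that

$$A=\sum_{n\in H}\gamma(n)\quad\text{satisfies}\quad\sqrt{tA}\ge8\cdot4^d.$$

Note that $\sum_{n\in H}\Pi_n\le A/t$. Put

$$K=|H|,\qquad\epsilon=\frac t{2AK},\qquad G=\sqrt{A/t},$$

and choose $N>\max H$ with $\Pi_N\le1/(2K)$.

Consider the deterministic chain $K\to K-1\to\cdots\to1\to0$. Each transition costs $G$ with probability $\epsilon$, and zero otherwise. Since $K\epsilon\le1/2$, the total cost has second moment at most $2K\epsilon G^2=1$.

A *sweep* of this chain treats the states $1,\dots,K$ in turn. At each state it makes $n^*$ consecutive updates. Here $n^*$ is the first $n\in H$ for which the $n$th sampled cost at that state is $G$, or $N$ if there is none. Let $X_m$ be the value left at state $m$, with $X_0=0$. Then

$$X_m\ge(1-\Pi_{n^*})X_{m-1}+G\gamma(n^*)1\{n^*\in H\},$$

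and $n^*$ is independent of $X_{m-1}$. For $n\in H$ we have $\epsilon/2\le P(n^*=n)\le\epsilon$. Thus

$$E\Pi_{n^*}\le\frac{\epsilon A}t+\Pi_N\le\frac1K,\qquad E\big[\gamma(n^*)1\{n^*\in H\}\big]\ge\frac{\epsilon A}2=\frac t{4K}.$$

It follows that

$$EX_K\ge\frac{Gt}4\Big(1-\Big(1-\frac1K\Big)^K\Big)\ge\frac{\sqrt{tA}}8\ge4^d.$$

Let family $d$ consist of finitely many disjoint copies of this chain. By the law of large numbers, we can take so many that the average of their swept values $X_K$ is at least $4^d/2$ with probability at least $1-2^{-d}$. Add a state $o$ that, at no cost, selects family $d$ with probability $2^{-d}$ and moves to the top of a uniformly chosen copy. The problem has the stated properties.

The schedule proceeds in stages. Stage $d$ first sweeps all chains of family $d$, which have not been updated before. If their average is at least $4^d/2$, it then updates $o$ until $Q(o)>2^d/4$. This takes finitely many steps w.p.1. Indeed, the other values are frozen and only finitely many are nonzero, so by the argument of Lemma 4.1 continued updating would give a limit of at least $2^d/2$. The stage ends with one update of $o$ and of every state in families $1,\dots,d$.

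Every state is updated infinitely often. By the Borel–Cantelli lemma, $Q(o)$ exceeds $2^d/4$ during stage $d$ for all large $d$. □

*Remark* 5.3. For $\gamma(n)=c/n$ at large $n$, $b_n$ is of order $n^{c-1}$, so $\kappa<\infty$ exactly when $c<1$. We also have $\kappa=\infty$ for $n^{-p}$ with $1/2<p<1$, and $\kappa<\infty$ for $1/(n\log n)$. For

$$\gamma(n)=\frac1n-\frac c{n\log n},$$

$b_n$ is of order $(\log n)^{-c}$, and $\kappa<\infty$ exactly when $c\ge1$. The construction in part 2 also covers the unshifted rule $1/n$: take $\Pi_n=0$ and $t=1$.

## 6. Some extensions and limitations.

The divergence in Proposition 5.2 can occur on-line. List the states of the example as $s_1,s_2,\dots$, and add states $o_1,o_2,\dots$. At $o_m$ the controller may move to $o_{m+1}$ at cost 1 or to $s_m$ at cost 0. Every episode starts at $o_1$. At each chain state, add a control that terminates at cost $KG/\gamma(1)$, with $K$ and $G$ those of its family. Assumption 5.1 still holds. Use the new control infinitely often, and at least once before the original control at the same state. It then never changes the minimum, because the original Q-factor is at most $KG$. Each update of the example is reproduced by an episode that walks to the required state, uses the original control, and then terminates.

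For policy evaluation, that is, TD(0), Assumption 5.2 is unnecessary. With one control per state, the upper bounds apply equally to $-Q^k$. Proposition 5.1 and part 1 of Proposition 5.2 therefore give convergence for costs of both signs under Assumption 5.1 alone.

With several controls and signed costs, no local clock can replace square summability in Proposition 5.1. Let $o$ move at no cost to state $d$ with probability $2^{-d}$. Give state $d$ finitely many controls, each terminating at cost $-X$, where $X\ge0$ is unbounded and $EX^2=1$. Assumptions 5.1 and 5.2 hold with $w=-h=1$ off the termination state. If state $d$ has enough controls, one update of each brings their minimum below $-4^d$ with probability at least $1-2^{-d}$. The staged schedule then gives $\liminf_kQ^k(o)=-\infty$.

Finally, the second moment in Proposition 5.1 cannot be lowered to an order $p\in[1,2)$. Take one state with immediate termination and $\gamma_k=(k+1)^{-s}$, where $1/2<s<1/p$. Choose $g\ge0$ with $Eg^p<\infty$ and $Eg^{1/s}=\infty$. By the Borel–Cantelli lemma, $\gamma_kg_k$ is unbounded, and so are the iterates.

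## 7. Conclusions.

Monotone nonexpansive sample maps permit a boundedness analysis that does not depend on the number of components. For Q-learning with nonnegative costs, finite variance of the optimal total cost replaces finiteness of the state space. The componentwise Robbins–Monro conditions are then no longer enough. Square summability over the whole run suffices, and for local clocks the exact requirement, up to a shift, is $\kappa(\gamma)<\infty$.

We have assumed throughout that every pair is sampled infinitely often. Our counterexample for the rule $1/n$ uses exploration that reacts to the observed costs. Whether this rule can fail under a fixed stationary exploration policy is not decided here.

## Appendix.

We record three standard facts, with short proofs.

**(A.1)** *If every component is updated infinitely often w.p.1, the samples $\xi_{i,n}$ used in the $n$th updates of the components $i$ are independent, with laws $P_i$.*

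Take bounded $P_i$-centered functions of finitely many distinct samples $\xi_{i,n}$. The event that a specified one of these samples is drawn at time $k$, after all the others, belongs to $\mathcal F^k$. On this event the product of the functions has conditional mean zero. Summing over these events shows that the product has mean zero. Writing arbitrary bounded functions as constants plus centered functions gives the claim.

**(A.2)** *If $S$ is a finite sum of independent nonnegative variables $X_l$ and $\sum_lEX_l^2\le V$, then $P(S\le ES-x)\le e^{-x^2/(2V)}$ for $x>0$.*

The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $Ee^{-\lambda S}\le\exp(-\lambda ES+\lambda^2V/2)$. Apply Markov's inequality with $\lambda=x/V$.

**(A.3)** *If $\Delta_t\ge0$ and $\sum_t\Delta_t\in L^2$, then $A_n=\sum_{t<n}E[\Delta_t\mid\mathcal H_t]$ satisfies $\|A_n\|_2\le2\|\sum_t\Delta_t\|_2$.*

Since $A_{t+1}$ is $\mathcal H_t$-measurable,

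$$EA_n^2\le2E\sum_{t<n}A_{t+1}(A_{t+1}-A_t)=2E\sum_{t<n}A_{t+1}\Delta_t\le2\|A_n\|_2\Big\|\sum_t\Delta_t\Big\|_2.$$
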